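\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tq}{\widetilde{q}}
\newcommand{\ms}{m^{\star}}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the convergence of simulated annealing\\ with noisy observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Bouttier and Gavra for simulated annealing with Monte Carlo estimates of the cost, including its critical case. It rests on one use of Chebyshev's association inequality: the noisy Metropolis rule satisfies detailed balance up to a factor bounded by an exponential moment of the noise. The argument also halves the required growth exponent of the sample size, and it yields the convergence rate in a few more lines.
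\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\tag{$*$}\label{problem}
\text{minimize}\quad J(x)=\Ex_\omega\, U(x,\omega)\quad\text{over } x\in E,
\end{equation}
where $E$ is finite and $J$ is accessible only through samples of the random cost $U$. Noisy Simulated Annealing (NSA) treats \eqref{problem} by running the Metropolis rule on sample averages. At time $t$ it uses an inverse temperature $\beta_t$ and fresh samples of size about $n_t$. This note is about the proof that it converges.

\subsection{Previous works: annealing without noise}

When $J$ is known exactly, Hajek \cite{Hajek} characterized the cooling schedules that lead to a global minimum. Holley and Stroock \cite{HS} showed that the spectral gap at inverse temperature $\beta$ is at least $ce^{-\ms\beta}$, where $\ms$ is the critical depth of $J$. They used this to bound the density of the process with respect to the Gibbs measure $\mu_{\beta_t}$.

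\subsection{Previous works: annealing with noisy evaluations}

Convergence under noise was proved by Gelfand and Mitter \cite{GM} for Gaussian errors, and by Gutjahr and Pflug \cite{GP} for a wider class of errors with superquadratic sample sizes. Bouttier and Gavra obtained the following quantitative result. Here $\tX_t$ is the NSA process, $M$ bounds the cost and $\chi_\epsilon$ is the set of $\epsilon$-optimal states; all definitions are in Section~\ref{sec:setting}.

\begin{theorem}[{\cite[Theorem 2]{BG}}]\label{thm:BG}
Let $\beta_t=b\log(1+td)$ and $n_t=(1+t)^\alpha$, and assume
\[
\{\ms b<\min(1,\alpha/2)\}\quad\text{or}\quad\{\ms b=1,\ \alpha>2,\ d<2c\ms/M\}.
\]
Then for some constant $C$, all $t\ge0$ and all $\epsilon>0$,
\[
\Pb(\tX_t\notin\chi_\epsilon)\le C\,\mu_{\beta_t}(E\setminus\chi_\epsilon)^{1/2}.
\]
\end{theorem}

We know of no proof of this theorem other than theirs. It bounds the noisy transition kernel above and below by the noise-free one. Each bound comes from integrating a sub-Gaussian tail, estimating a Gaussian integral, and splitting according to the sample size with a Chernoff bound. The errors are then carried through the method of \cite{HS} and integrated with Gr\"onwall's lemma. The later work of Shah \cite{Shah} concerns modified algorithms, which reuse past samples.

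Our starting point comes instead from Monte Carlo simulation at fixed temperature. Doll and Freeman \cite{DF} observed, for Gaussian noise, that errors in the transition probabilities largely cancel in the detailed balance ratio. Ceperley and Dewing \cite{CD} restored detailed balance exactly, for Gaussian errors in the energy, by a penalty equal to half the variance. Nicholls, Fox and Muir Watt \cite{NFM} paired the noise of a move with that of its reverse. They also pointed out that, with $N$ samples, the uncorrected acceptance rule is within $O(1/N)$ of the penalized rule, but only within $O(N^{-1/2})$ of the noise-free one.

\subsection{Main contributions}

\paragraph*{Comparing a move with its reverse.}
We replace the two-sided comparison of kernels by an approximate detailed balance relation for the noisy kernel itself, Lemma~\ref{lem:balance}(i). It is a non-asymptotic form of the cancellation just described, and its proof is one correlation inequality. The only estimate it needs is an exponential moment of the noise, which we bound by a geometric series. No tail bound, Gaussian integral or splitting of the sample size remains.

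\paragraph*{One argument for both regimes.}
From \cite{HS,BG} we keep the idea of bounding the $L^2$ norm of the density by means of the spectral gap, whose constant $c$ is part of the statement. Approximate detailed balance shows directly that this norm decreases whenever it is large, so nothing has to be integrated. The critical case is covered at the same time, for the whole range $d<2c\ms/M$. The outside tools are Hoeffding's lemma and Chebyshev's association inequality, both stated where they are used.

\paragraph*{Smaller samples.}
The defect in detailed balance is of the order of the variance of the noise, rather than its standard deviation. As a result, $\alpha/2$ improves to $\alpha$ in Theorem~\ref{thm:BG} and in the convergence rate.

\subsection{Outline of the paper}

Section~\ref{sec:setting} defines the process and states the result. Sections~\ref{sec:balance} and~\ref{sec:proof} prove it, and Section~\ref{sec:rate} deduces the rate. Appendix~\ref{app:gap} recalls the short proof that the constant $c$ exists.

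\section{Noisy Simulated Annealing: setting and convergence result}\label{sec:setting}

\subsection{General setting and notations}

The framework is that of \cite{BG}. We write $z_+=\max(z,0)$.

\begin{itemize}
\item \emph{Cost.} We have $0\le U\le M$ on a set $E'\subset E$ of feasible states, and $U=+\infty$ elsewhere. The process starts from any law on $E'$ and rejects infeasible proposals. From now on all states, paths and sums are therefore taken in $E'$. We fix a minimizer $x^\star$ of $J$ and put $\chi_\epsilon=\{x:J(x)\le J(x^\star)+\epsilon\}$.

\item \emph{Proposals.} The Markov kernel $q_0$ on $E$ satisfies $\mu_0(x)q_0(x,y)=\mu_0(y)q_0(y,x)$ for a positive probability $\mu_0$ on $E'$. Distinct states $x,y$ are neighbours if $q_0(x,y)>0$.

\item \emph{Critical depth.} Let $H_{x,y}$ be the minimum, over paths of neighbours from $x$ to $y$, of the largest value of $J$ on the path. Set
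\[
\ms=\max_{x,y}\big\{H_{x,y}-\max(J(x),J(y))\big\}.
\]
The hypotheses of the theorems require $\ms<\infty$, so $E'$ is connected.

\item \emph{Noise-free dynamics.} The Gibbs measure, the Metropolis rates and their Dirichlet form are
\begin{gather*}
\mu_\beta(x)=Z_\beta^{-1}\mu_0(x)e^{-\beta J(x)},\qquad
q_\beta(x,y)=q_0(x,y)e^{-\beta(J(y)-J(x))_+}\quad(x\ne y),\\
\mathcal E_\beta(g)=\frac12\sum_{x\ne y}\mu_\beta(x)q_\beta(x,y)\big(g(y)-g(x)\big)^2,
\end{gather*}
where $Z_\beta$ normalizes $\mu_\beta$. Sums over $x\ne y$ run over ordered pairs.

\item \emph{Spectral gap.} We denote by $c$ any positive constant such that
\begin{equation}\label{gap}
\mathcal E_\beta(g)\ge ce^{-\ms\beta}\Var_{\mu_\beta}(g)\qquad\text{for all }\beta\ge0\text{ and all }g:E'\to\mathbb R.
\end{equation}
\end{itemize}

\subsection{The NSA process}

The process $\tX$ attempts a move at each ring of a Poisson clock of rate $1$. If the clock rings at time $t$ and the current state is $x$, it proceeds as follows.
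\begin{enumerate}
\item Draw independently $y\sim q_0(x,\cdot)$ and $N\sim1+\mathrm{Poisson}(n_t)$.
\item Draw $N$ i.i.d.\ pairs, each made of one observation of the cost at $x$ and one at $y$. Form the averages $\widehat J(x)$ and $\widehat J(y)$.
\item Move to $y$ with probability $\exp\big(-\beta_t(\widehat J(y)-\widehat J(x))_+\big)$.
\end{enumerate}
Define the noise $\zeta_{xy}$ by $\widehat J(y)-\widehat J(x)=J(y)-J(x)+\zeta_{xy}$. The two observations in a pair may be independent, as in \cite[Algorithm 1]{BG}, or share the same input $\omega$, as in \cite[Equation (3)]{BG}. In both cases, exchanging $x$ and $y$ shows that
\begin{equation}\label{sym}
\zeta_{yx}\text{ has the law of }-\zeta_{xy}.
\end{equation}
An attempt at time $t$ leads from $x$ to $y\ne x$ with probability
\[
\tq_t(x,y)=q_0(x,y)\,\Ex\, e^{-\beta_t(J(y)-J(x)+\zeta_{xy})_+}.
\]
Complete $\tq_t$ on the diagonal to a stochastic matrix. It is a Poisson mixture of continuous functions of $\beta_t$ with values in $[0,1]$, so it is continuous in $t$ when $\beta_t$ and $n_t$ are. Let $p_t$ be the law of $\tX_t$. Conditioning on the last ring before $t$ gives $p_t=e^{-t}p_0+\int_0^te^{s-t}p_s\tq_s\,ds$. Hence $p_t$ is $C^1$ and satisfies the forward equation $p_t'=p_t\tq_t-p_t$, that is,
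\begin{equation}\label{forward}
\sum_xg(x)p_t'(x)=\sum_{x\ne y}p_t(x)\tq_t(x,y)\big(g(y)-g(x)\big)\qquad\text{for every }g.
\end{equation}

\subsection{Convergence result}

\begin{theorem}\label{thm:main}
Let $\beta_t=b\log(1+td)$ with $b,d>0$. Let $n_t$ be positive and continuous, with $\liminf_{t\to\infty}n_t/t^\alpha>0$. Assume
\[
\{\ms b<\min(1,\alpha)\}\quad\text{or}\quad\{\ms b=1,\ \alpha>1,\ d<2c\ms/M\}.
\]
Then there is a constant $C$ such that, for all $t\ge0$ and all $F\subset E'$,
\[
\Pb(\tX_t\in F)\le C\,\mu_{\beta_t}(F)^{1/2}.
\]
\end{theorem}

These hypotheses are weaker than those of Theorem~\ref{thm:BG}, which follows by taking $F=E'\setminus\chi_\epsilon$.

\paragraph*{Sketch of the proof.}
The size of the noise relative to the temperature is
\[
\delta_t=M\beta_t/\sqrt{n_t},
\]
which tends to $0$. We show that detailed balance holds up to a factor $1+\delta_t^2$. The squared $L^2$ norm of $p_t/\mu_{\beta_t}$ is then pushed up at rate at most $\delta_t^2+M\beta_t'$, while mixing pulls it towards $1$ at rate at least $(2-o(1))ce^{-\ms\beta_t}$. Under either hypothesis the second rate wins.

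\section{Proof, part 1: Approximate detailed balance}\label{sec:balance}

Fix a time $t$ with $\delta_t\le1$ and drop it from the notation. Fix also $x\ne y$, and write $\zeta=\zeta_{xy}$.

\begin{lem}\label{lem:moment}
We have $\Ex\, e^{\pm\beta\zeta}\le1+\delta^2$.
\end{lem}

\begin{proof}
Hoeffding's lemma \cite[Lemma 2.2]{BLM} states that $\Ex\, e^{\lambda(Y-\Ex Y)}\le e^{\lambda^2M^2/2}$ for $\lambda\in\mathbb R$ and $Y$ with values in $[-M,M]$. Given $N$, the noise $\zeta$ is the centred average of $N$ independent such variables. Hence $\Ex[e^{\pm\beta\zeta}\mid N]\le e^{s/N}$, where $s=\beta^2M^2/2$. Since $k!\,N^k\ge N(N+1)\cdots(N+k-1)$, the classical computation of inverse factorial moments gives
\[
\Ex\,\frac1{k!\,N^k}\le e^{-n}\sum_{j\ge0}\frac{n^j}{(j+k)!}\le n^{-k}.
\]
Expanding the exponential, $\Ex\, e^{s/N}\le\sum_{k\ge0}(s/n)^k=(1-\delta^2/2)^{-1}\le1+\delta^2$.
\end{proof}

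\begin{lem}\label{lem:balance}
Let $Q(x,y)=\mu_\beta(x)\tq(x,y)$. Then
\[
\text{\upshape(i)}\quad Q(y,x)\le(1+\delta^2)\,Q(x,y),\qquad\qquad
\text{\upshape(ii)}\quad \tq(x,y)\ge(1-2\delta)\,q_\beta(x,y).
\]
\end{lem}

\begin{proof}
Put $\Delta=J(y)-J(x)$ and $a(z)=e^{-\beta z_+}$. The function $a$ is nonincreasing, and $a(-z)=e^{\beta z}a(z)$.

(i) Chebyshev's association inequality states that $\Ex[\phi(\zeta)\psi(\zeta)]\le\Ex\phi(\zeta)\,\Ex\psi(\zeta)$ when $\phi$ is nondecreasing and $\psi$ is nonincreasing. (Take the expectation of $(\phi(\zeta)-\phi(\zeta'))(\psi(\zeta)-\psi(\zeta'))\le0$, with $\zeta'$ an independent copy of the bounded variable $\zeta$.) Therefore
\[
\Ex\, a(-\Delta-\zeta)=e^{\beta\Delta}\,\Ex\big[e^{\beta\zeta}a(\Delta+\zeta)\big]
\le e^{\beta\Delta}\;\Ex\, e^{\beta\zeta}\;\Ex\, a(\Delta+\zeta).
\]
Multiply by $\mu_\beta(y)q_0(y,x)=e^{-\beta\Delta}\mu_\beta(x)q_0(x,y)$. By \eqref{sym}, the result reads $Q(y,x)\le Q(x,y)\,\Ex\, e^{\beta\zeta}$, and Lemma~\ref{lem:moment} applies.

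(ii) We have $a(\Delta+\zeta)\ge a(\Delta)e^{-|\beta\zeta|}\ge a(\Delta)(1-|\beta\zeta|)$. Since $z^2\le e^z+e^{-z}-2$, Lemma~\ref{lem:moment} gives $\Ex[(\beta\zeta)^2]\le2\delta^2$, and so $\Ex|\beta\zeta|\le2\delta$.
\end{proof}

\section{Proof, last part: convergence and its rate}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $f=f_t=p_t/\mu_{\beta_t}$ and
\[
V_t=\sum_x\frac{p_t(x)^2}{\mu_{\beta_t}(x)}=1+\Var_{\mu_{\beta_t}}(f).
\]
By the Cauchy--Schwarz inequality, $p_t(F)^2\le V_t\,\mu_{\beta_t}(F)$. It thus suffices to bound $V$. As $V$ is $C^1$ on $[0,\infty)$, only large $t$ matter, and we may assume $\delta_t<1/2$.

Since $0\le J\le M$, we have $-\partial_t\log\mu_{\beta_t}(x)=\beta_t'\big(J(x)-\int J\,d\mu_{\beta_t}\big)\le M\beta_t'$. Using \eqref{forward} with $g=f$, and then the identity $2u(v-u)=-(v-u)^2+v^2-u^2$, we get
\begin{align*}
V_t'&\le2\sum_{x\ne y}Q(x,y)f(x)\big(f(y)-f(x)\big)+M\beta_t'V_t\\
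&=-\sum_{x\ne y}Q(x,y)\big(f(y)-f(x)\big)^2+\sum_{x\ne y}\big(Q(y,x)-Q(x,y)\big)f(x)^2+M\beta_t'V_t.
\end{align*}
In the last line, the first sum is at least $2(1-2\delta_t)\mathcal E_{\beta_t}(f)$ by Lemma~\ref{lem:balance}(ii). The second sum is at most $\delta_t^2V_t$ by Lemma~\ref{lem:balance}(i), because $\sum_{y:\,y\ne x}Q(x,y)\le\mu_{\beta_t}(x)$. With \eqref{gap}, this gives
\begin{equation}\label{ode}
V_t'\le-A_t(V_t-1)+B_tV_t,\qquad
A_t=\frac{2c(1-2\delta_t)}{(1+td)^{\ms b}},\qquad
B_t=\delta_t^2+\frac{Mbd}{1+td}.
\end{equation}

Now $\delta_t^2=O(t^{-\alpha}\log^2t)$, and $\alpha>\ms b$ under either hypothesis. Hence
\[
\lim_{t\to\infty}\frac{B_t}{A_t}=
\begin{cases}
0&\text{if }\ms b<1,\\
Md/(2c\ms)&\text{if }\ms b=1.
\end{cases}
\]
In both cases the limit is less than $1$. So there are $\theta>0$ and $t_0$ such that
\[
V_t'\le A_t(1-\theta V_t)\qquad\text{for }t\ge t_0.
\]
After time $t_0$, the function $V$ decreases whenever it exceeds $1/\theta$. Therefore $V_t\le\max(V_{t_0},1/\theta)$ for all $t\ge t_0$. \qed

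\begin{rem}
The symmetry \eqref{sym} is needed only to improve $\alpha/2$ to $\alpha$. Without it, Lemma~\ref{lem:moment} still gives $\Ex\, a(\Delta+\zeta)\le\min(1,e^{-\beta\Delta}\Ex\, e^{-\beta\zeta})\le(1+\delta^2)a(\Delta)$. Together with Lemma~\ref{lem:balance}(ii), this yields Lemma~\ref{lem:balance}(i) with $O(\delta)$ in place of $\delta^2$. The argument above then proves Theorem~\ref{thm:BG} under its original hypotheses.
\end{rem}

\subsection{Convergence rate}\label{sec:rate}

\begin{theorem}\label{thm:rate}
Let $\beta_t$ and $n_t$ be as in Theorem~\ref{thm:main}, and let $\rho$ satisfy $\ms b<\rho\le1$ and $\rho<\alpha$. Then there is a constant $\Gamma$ such that, for all $t\ge0$ and $\epsilon>0$,
\[
\Pb(\tX_t\notin\chi_\epsilon)\le\Gamma(1+td)^{(\ms b-\rho-b\epsilon)/2}+\Gamma(1+td)^{-b\epsilon}.
\]
\end{theorem}

The two bounds of \cite[Theorem 4]{BG} are obtained with $\rho=1$ when $\alpha\ge2$, and with $\rho=\alpha/2-\gamma$, where $0<\gamma<\alpha/2-\ms b$, when $\alpha<2$. Here $\rho=1$ is allowed as soon as $\alpha>1$.

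\begin{proof}
We have shown that $V$ is bounded. So there are $\kappa,K>0$ such that $A_t\ge2\kappa t^{-\ms b}$ and $B_tV_t\le Kt^{-\rho}$ for large $t$. Put $w_t=t^{\rho-\ms b}(V_t-1)\ge0$. By \eqref{ode} and $\ms b<1$, for large $t$,
\[
w_t'\le\frac{w_t}t+t^{-\ms b}(K-2\kappa w_t)\le t^{-\ms b}(K-\kappa w_t).
\]
As before, $w$ is bounded, so $V_t-1=O\big((1+td)^{\ms b-\rho}\big)$. For $F=E'\setminus\chi_\epsilon$, the Cauchy--Schwarz inequality and the bound $Z_\beta\ge\mu_0(x^\star)e^{-\beta J(x^\star)}$ give
\[
p_t(F)\le\sqrt{(V_t-1)\,\mu_{\beta_t}(F)}+\mu_{\beta_t}(F),\qquad
\mu_{\beta_t}(F)\le\frac{(1+td)^{-b\epsilon}}{\mu_0(x^\star)}.
\]
These three estimates prove the claim.
\end{proof}

\appendix
\section{Existence of the constant $c$}\label{app:gap}

This is the path argument of Holley and Stroock \cite{HS}, with all paths ending at $x^\star$. We may assume $|E'|\ge2$. Let $\ell>0$ be the minimum of $\mu_0(z)q_0(z,z')$ over neighbours $z,z'$. By the definition of $\ms$, each state $x$ is joined to $x^\star$ by a self-avoiding path on which $J\le J(x)+\ms$. Every edge $(z,z')$ of this path satisfies
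\[
\mu_\beta(z)q_\beta(z,z')=Z_\beta^{-1}\mu_0(z)q_0(z,z')e^{-\beta\max(J(z),J(z'))}\ge\ell e^{-\ms\beta}\mu_\beta(x).
\]
The path has fewer than $|E'|$ edges, so the Cauchy--Schwarz inequality along it gives
\[
\ell e^{-\ms\beta}\mu_\beta(x)\big(g(x)-g(x^\star)\big)^2\le|E'|\,\mathcal E_\beta(g).
\]
Sum over $x$ and use $\Var_{\mu_\beta}(g)\le\sum_x\mu_\beta(x)(g(x)-g(x^\star))^2$. This proves \eqref{gap} with $c=\ell/|E'|^2$. Theorem~\ref{thm:main} holds for every constant satisfying \eqref{gap}, including the largest one.

\begin{thebibliography}{10}

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{BG} C.~Bouttier and I.~Gavra. Convergence rate of a simulated annealing algorithm with noisy observations. \emph{Journal of Machine Learning Research}, 20(4):1--45, 2019. Our numbering and description of the proof refer to arXiv:1703.00329.

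\bibitem{CD} D.~M. Ceperley and M.~Dewing. The penalty method for random walks with uncertain energies. \emph{Journal of Chemical Physics}, 110(20):9812--9820, 1999.

\bibitem{DF} J.~D. Doll and D.~L. Freeman. Decisions, decisions: noise and its effects on integral Monte Carlo algorithms. arXiv:chem-ph/9405002, 1994.

\bibitem{GM} S.~B. Gelfand and S.~K. Mitter. Simulated annealing with noisy or imprecise energy measurements. \emph{Journal of Optimization Theory and Applications}, 62(1):49--62, 1989.

\bibitem{GP} W.~J. Gutjahr and G.~Ch. Pflug. Simulated annealing for noisy cost functions. \emph{Journal of Global Optimization}, 8(1):1--13, 1996.

\bibitem{Hajek} B.~Hajek. Cooling schedules for optimal annealing. \emph{Mathematics of Operations Research}, 13(2):311--329, 1988.

\bibitem{HS} R.~Holley and D.~Stroock. Simulated annealing via Sobolev inequalities. \emph{Communications in Mathematical Physics}, 115(4):553--569, 1988.

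\bibitem{NFM} G.~K. Nicholls, C.~Fox and A.~Muir Watt. Coupled MCMC with a randomized acceptance probability. arXiv:1205.6857, 2012.

\bibitem{Shah} S.~M. Shah. Making simulated annealing sample efficient for discrete stochastic optimization. arXiv:2009.06188, 2020.

\end{thebibliography}
\end{document}
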